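# Mini-Batch Deep CCA: A Finite-Sample Variational Principle, Inconsistency, and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Canonical Correlation Analysis (CCA) is commonly trained by maximising the sample canonical correlations of mini-batches. This objective is biased, and the usual remedy is a batch size $M$ well above the representation dimension $K$. We show that this remedy can fail and identify the quantity that governs the failure. First we prove a finite-sample variational principle that holds for every distribution and all encoders: after subtracting the inner product of the two views' leverage scores, the sum of squared batch correlations has expectation at most the population optimum. Without this correction, the worst-case inflation is asymptotic to $K$ times the largest chance that an event of probability about $K/M$ in one view is matched by an equally rare event in the other. As a consequence, mini-batch Deep CCA can require a batch size exponential in $K$ on Gaussian data. On one fixed distribution with a constant spectral gap, the squared objective fails at every large batch size. Finally, we show that leverage-corrected objectives need only $M=O(K)$, for any encoder class and any number of views. The only moment assumption is on the solution we compare against.

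## 1 Introduction

CCA methods seek representations of several views that are as correlated as possible. Deep CCA (Andrew et al., 2013) parameterises these representations by neural networks. It rests on a variational principle: no encoders can exceed the nonlinear canonical correlations of the data, and encoders that attain them span the leading canonical functions. The same principle underlies deep multiview CCA (Benton et al., 2017; Somandepalli et al., 2019) and VAMPnets for molecular dynamics (Mardt et al., 2018).

In practice these methods maximise correlations computed within mini-batches, to which the principle does not apply. Chapman, Wells and Lawry Aguila (2024) avoid the problem with an Eckart–Young loss that has unbiased batch estimates. They find that the biased methods need batches much larger than $K$, and they propose correlation as a label-free measure of representation quality. Two questions remain open. How large must a batch be before the biased objective recovers CCA? And when does a high correlation on fresh batches certify anything?

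Concentration arguments give an error that vanishes as $M$ grows, provided the encoders are fixed or uniformly well behaved. Training, however, chooses the encoders after $M$ is fixed. Suppose both views can detect an event of probability $K/M$. Let each encoder output independent noise on this event and zero elsewhere. The population canonical correlations are then all zero. Yet in a batch both encoders are supported on the same samples, about $K$ of them, so almost all the sample correlations equal one.

In Section 2 we write the batch objectives in terms of hat matrices. Section 3 contains our results. Theorem 3.1 restores the variational principle at every batch size, with no assumptions. Theorem 3.2 shows that the construction above is the worst possible, with the sharp leading constant. Theorems 3.4 and 3.5 show that the inflation changes the maximisers of the objective, even with unlimited data. Theorems 3.6 and 3.7 give corrected objectives that keep the affine invariance of CCA and need only $M=O(K)$.

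## 2 A unified view of mini-batch objectives

Let $(X,Y)$ be two views with values in standard Borel spaces. An *encoder* is any measurable map into $\mathbb R^K$. We write $f$ and $g$ for encoders of $X$ and $Y$. A batch consists of $M$ independent copies of $(X,Y)$. Throughout,
$$d=K+1,\qquad M>d,\qquad p=d/M .$$

### 2.1 Background: nonlinear canonical correlations

Define $T:L^2(Y)\to L^2(X)$ by $T\psi=\mathbb E[\psi(Y)\mid X]$. Let $1=\rho_0\ge\rho_1\ge\dots$ be its singular values, defined by the max–min principle so that compactness is not needed. Put
$$S_1(X,Y)=\sum_{k=1}^K\rho_k,\qquad S_2(X,Y)=\sum_{k=1}^K\rho_k^2 .$$
Write $\operatorname{CCA}_K(f,g)$ for the vector of population canonical correlations of square-integrable encoders. The suprema of $\|\operatorname{CCA}_K\|_1$ and $\|\operatorname{CCA}_K\|_2^2$ are $S_1$ and $S_2$ (see Michaeli et al., 2016; Wu and Noé, 2020).

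### 2.2 Batch objectives and hat matrices

**Sample CCA:** let $z(x)=(1,f(x))\in\mathbb R^d$, and let $\mathbf Z$ have rows $z(X_m)^\top$. The *hat matrix* $H^f$ is the orthogonal projection onto the column space of $\mathbf Z$. Its diagonal entries $h^f_m\in[1/M,1]$ are the *leverages*. The singular values of $H^fH^g$ are $1$, followed by the sample canonical correlations $\hat\rho_1\ge\dots\ge\hat\rho_K$, followed by zeros. Mini-batch training on unlimited data maximises
$$J_1(f,g)=\mathbb E\sum_{k=1}^K\hat\rho_k\qquad\text{or}\qquad J_2(f,g)=\mathbb E\sum_{k=1}^K\hat\rho_k^2 .$$
An *$\varepsilon$-maximiser* is a pair of encoders within $\varepsilon$ of the supremum.

**Shared leverage:** our central quantity is
$$\Delta(f,g)=\mathbb E\sum_{m=1}^M h^f_mh^g_m .$$

**Normalised encoders:** given a reference batch $X_1,\dots,X_n$, append a point $x$ and form the hat matrix of all $n+1$ points. Let $u_n^f(x)\in\mathbb R^n$ be its last column with the diagonal entry removed. If $G=\mathbf Z^\top\mathbf Z$ is invertible, then
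$$u^f_n(x)=\frac{\mathbf ZG^{-1}z(x)}{1+z(x)^\top G^{-1}z(x)} .$$
Set $\tilde f_n=\sqrt n\,u^f_n$ and $\tilde f=\tilde f_M$. This encoder whitens $f$ and shrinks its outliers. Its values lie in the column space of $\mathbf Z$, so it has dimension at most $d$.

**Linear probes:** given orthonormal, mean-zero *targets* $\psi_1,\dots,\psi_K\in L^2(X)$, define
$$R^2(f)=1-\frac1K\sum_{k=1}^K\inf_\beta\mathbb E\big(\psi_k(X)-\beta^\top z(X)\big)^2 .$$

**Private noise:** the views have private noise if $X=(X_0,\xi)$ and $Y=(Y_0,\xi')$, where $\xi,\xi'$ are non-atomic and $\xi$, $\xi'$, $(X_0,Y_0)$ are independent. Only our lower bounds use this condition.

## 3 New bounds and objectives

### 3.1 A finite-sample variational principle

**Theorem 3.1 (Variational principle for batches).** *For every distribution and all encoders:*

*(a)*
$$\mathbb E\Big[\sum_{k=1}^K\hat\rho_k^2-\sum_{m=1}^Mh^f_mh^g_m\Big]\le\sum_{k=1}^K\rho_k^2 .$$

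*(b) If $(X,Y)$ is independent of the batch and $C=\mathbb E[\tilde f(X)\tilde g(Y)^\top\mid\text{batch}]$, then*
$$\mathbb E\|H^fH^g-C\|_F^2\le4\Delta(f,g).$$

*(c) $J_1(f,g)\le S_1(X,Y)+2\sqrt{d\,\Delta(f,g)}$.*

*Proof sketch: see Appendix A for details.* Append two points to a batch. The hat matrix entry linking them is a positive semi-definite kernel, and it dominates the kernel of $u^f_n$. Since hat matrices are contractions, exchangeability shows that the averaged and rescaled kernel of $u_n^f$ is an operator between $0$ and $\mathrm{Id}$, with trace at most $d$. Ky Fan's inequality applies to such operators just as it does to rank-$d$ projections. ∎

Part (b) says that batch CCA estimates the cross-moments of the *normalised* encoders, with error controlled by shared leverage alone. We may also treat $(f(X),g(Y))$ as the data. Parts (a) and (c) then hold with the smaller quantities $S_j(f(X),g(Y))$, which measure the dependence that the encoders retain.

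### 3.2 The size of the inflation

Define the worst-case inflation of the uncorrected objectives by
$$E_j=\sup_{f,g}\big\{J_j(f,g)-S_j(f(X),g(Y))\big\},\qquad j=1,2 .$$
It is governed by the *small-set profile*
$$\phi(p)=\frac1p\sup\big\{\mathbb E[a(X)b(Y)]:\ 0\le a,b\le1,\ \ \mathbb Ea\le p,\ \ \mathbb Eb\le p\big\}\in[p,1].$$
With private noise, $\phi(p)$ is the supremum of $\mathbb P(Y\in B\mid X\in A)$ over events $A,B$ of probability $p$.

**Theorem 3.2 (Sharp inflation).** *All encoders satisfy $\Delta(f,g)\le(\sqrt d+1)^2\phi(p)$. If the views have private noise, then*
$$(d-\sqrt d-9)\,\phi(p)\le E_2\le(\sqrt d+1)^2\phi(p),$$
$$(d-\sqrt d-9)\,\phi(p)\le E_1\le4d\sqrt{\phi(p)} .$$
*The lower bounds are witnessed by encoders with $\operatorname{CCA}_K(f,g)=0$.*

The proof is in Appendix B. The witnesses are the encoders described in the introduction, which we call *gated noise*.

As $K\to\infty$, each objective therefore has inflation $o(K)$ if and only if $\phi(d/M)\to0$. Independent views have $\phi(p)=p$, which gives the classical rate $K^2/M$. Dependent views can behave very differently.

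**Corollary 3.3 (Gaussian views).** *Let the views be jointly Gaussian, with private noise and a fixed largest canonical correlation $\rho\in(0,1)$. The batch size at which $E_2$ falls to $O(1)$ is $M=K^{2/(1-\rho)+o(1)}$.*

For $\rho=0.9$ the exponent is $20$.

### 3.3 Consequences for Deep CCA

We now show that the inflation moves the maximisers. Fix $0<r^2<q<r<1$. Let each view have three components, independent of one another:

- $K$ uniform $\pm1$ bits, forming independent pairs across the views, each with correlation $r$;
- a uniform tag in $[0,1]$, which is shared with probability $q$ and otherwise drawn independently;
- private noise.

Take the bits as targets. Here $\rho_1=\dots=\rho_K=r$ and $\rho_{K+1}=q$. Population Deep CCA therefore recovers the bits exactly, with a constant spectral gap.

**Theorem 3.4 (Failure at every large batch size).** *For this distribution and any $M>d$, put $e=\sqrt d+8+4d\,p^{(1-r)/(1+r)}$. There is an $e$-maximiser of $J_2$ that is independent of the bits. Moreover, every $\varepsilon$-maximiser of $J_2$ satisfies*
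$$R^2(f)\le\sqrt{\frac{2(e+\varepsilon)}{(q-r^2)K}}+\sqrt p .$$

The bound is small once $K$ and $M/K$ are large, and it decreases as $M$ grows. The reason is that a coordinate spent on a bit earns about $r^2$, while a coordinate spent on gated noise earns about $q$.

The next result covers both objectives.

**Theorem 3.5 (Exponential batch size for Gaussian data).** *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/2$ and $K\ge\eta^{-3}$. Let $X,Y$ be standard Gaussian vectors made of $2K+1$ independent, jointly Gaussian coordinate pairs. One pair has correlation $1-1/(\eta K)$, the $K$ target pairs have correlation $1/2$, and the rest have correlation $0$.*

*Then $S_1\le(1/2+\eta)K$, and every maximiser of either population objective has $R^2(f)\ge1-\eta$. However, whenever $d/\eta\le M\le\exp(\eta^3K)$:*

- *gated noise attains $J_1\ge J_2\ge(1-C_0\eta)K$;*
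- *every $\eta K$-maximiser of $J_1$ or $J_2$ has $R^2(f)\le C_0\sqrt\eta$.*

Both theorems are proved in Appendix C. The proofs apply to any encoder class containing the gated noise pair.

Adding a fixed ridge to the batch covariances does not help. A ridge only lowers the correlations, and its effect vanishes when the outputs are scaled up. Over all encoders, an $\varepsilon$-maximiser of the ridge objective is therefore an $\varepsilon$-maximiser of the original one.

### 3.4 Corrected objectives for two or more views

Theorem 3.1 suggests maximising $J_2-\Delta$. The batch score costs $O(MK^2)$ operations, as does the uncorrected one.

> **Algorithm 1: Leverage-corrected Deep CCA**
>
> 1. Encode a batch and add a column of ones to each view.
> 2. Compute orthonormal bases $Q^f,Q^g$ of the two column spaces. The leverages are their squared row norms.
> 3. Take an ascent step on $\|Q^{f\top}Q^g\|_F^2-\sum_mh^f_mh^g_m$, and repeat.
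> 4. Return the encoders, normalised by one reference batch.

For a square-integrable encoder, let $\zeta$ be an orthonormal basis of $\operatorname{span}\{1,f_1,\dots,f_K\}$ and put $\mu(f)=\mathbb E\|\zeta(X)\|^4$. Gaussian features and independent bits have $\mu\le2d^2$.

**Theorem 3.6 (The corrected objective recovers Deep CCA).** *Suppose $\rho_K>\rho_{K+1}$. Let $f^*,g^*$ be the top $K$ canonical functions, with $\mu(f^*),\mu(g^*)\le\mu$, and take $f^*$ as targets. Let $f,g$ be any encoders with $(J_2-\Delta)(f,g)\ge(J_2-\Delta)(f^*,g^*)-\varepsilon$. Then*
$$\mathbb E\,R^2(\tilde f_{M-1})\ge1-\frac{4\varepsilon+20\mu/M}{K(\rho_K^2-\rho_{K+1}^2)} .$$

On the distribution of Theorem 3.4, with $\varepsilon=0$, this gives $\mathbb ER^2\ge1-O(K/M)$.

By Theorem 3.2, the same guarantee holds for $\varepsilon$-maximisers of the uncorrected $J_2$, with $\varepsilon+4d\,\phi(p)$ in place of $\varepsilon$. So the correction is unnecessary when $\phi(d/M)$ is small compared with the gap.

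Some normalisation of the output is unavoidable. Altering $f$ on an event of probability far below $1/M$ can destroy its linear probes while hardly changing any bounded batch objective.

We next treat $I$ views and restricted encoder classes, without a gap. Let $P_i$ be the projection in $L^2$ onto the span of $1$ and the coordinates of $f^{(i)}(X^{(i)})$. Let $\lambda_0\ge\lambda_1\ge\dots$ be the eigenvalues of $\sum_iP_i$, and define
$$\operatorname{MCCA}_K(f)=\big((\lambda_k-1)_+\big)_{k=1}^K .$$
These are the positive parts of the generalized eigenvalues used by Chapman et al. (2024). The batch version $\widehat{\operatorname{MCCA}}_K$ uses $\sum_iH^{(i)}$ in place of $\sum_iP_i$.

**Theorem 3.7 (Any class, any number of views).** *Let $\Phi:[0,\infty)^K\to\mathbb R$ be coordinatewise non-decreasing and 1-Lipschitz in $\ell_2$. Score encoders by*
$$\mathbb E\Big[\Phi\big(\widehat{\operatorname{MCCA}}_K(f)\big)-\frac{\sqrt M}{d}\sum_{i=1}^I\sum_{m=1}^M\big(h^{(i)}_m\big)^2\Big].$$
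*Let $f^*$ be any encoders with $\mu(f^{*(i)})\le\nu d^2$ for all $i$, where $\nu\ge1$. If the score of $f$ is at least that of $f^*$ minus $\varepsilon$, then*
$$\mathbb E\,\Phi\big(\operatorname{MCCA}_K(\tilde f)\big)\ge\Phi\big(\operatorname{MCCA}_K(f^*)\big)-\varepsilon-\frac{10\nu Id}{\sqrt M}.$$

Both theorems are proved in Appendix D. For $\Phi=\|\cdot\|_2$ or $\Phi=\|\cdot\|_1/\sqrt K$, the objective has scale $I\sqrt K$, and the last term is $O(\nu\sqrt{K/M})$ on that scale. The order $M=O(K)$ is optimal for objectives built from hat matrices, because encoders in general position all have $H=\mathrm{Id}$ when $M\le d$.

### 3.5 Application to SSL

Chapman et al. (2024) show that, at the population level, both their loss and the self-supervised learning (SSL) method VICReg are forms of Deep CCA. Our results add three points.

- **The equivalence breaks at finite batch size.** The regularisers of VICReg and of the Eckart–Young loss are convex in the covariances. By Jensen's inequality, their expected batch losses are at least their population losses. Batch CCA has no such protection.
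- **Weight tying does not prevent the failure.** In Theorems 3.4 and 3.5 the gated noise encoders are tied, and the data arise from i.i.d. augmentations. For the first example, each augmentation flips bits with probability $(1-\sqrt r)/2$, keeps the tag with probability $\sqrt q$ and otherwise redraws it.
- **Corrected correlation is a valid label-free certificate.** The statistic in Theorem 3.1(a) lies in an interval of length $2d$. Let $\bar s$ be its mean over $N$ fresh batches. By Hoeffding's inequality, with probability at least $1-\delta$,
$$S_2(f(X),g(Y))\ge\bar s-d\sqrt{2\log(1/\delta)/N}.$$
By Theorem 3.2, this is false for the uncorrected validation score.

## 4 Related Work

**Stochastic Deep CCA:** Wang et al. (2015a) introduced large-batch training, and Wang et al. (2015b) reduced the batch size with running covariance estimates. The closest earlier analysis is that of Wang et al. (2016), who control the batch error by matrix concentration for bounded, well-conditioned outputs. Classical bias calculations (Lawley, 1959; Wachter, 1980) concern Gaussian variables. Batch bias is discussed more recently by Yan et al. (2026) for scalar correlation losses and by Dai et al. (2026) for SSL. We know of no earlier bound that is uniform over all encoders.

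**Degenerate solutions:** Karakasis and Saad (2026) discuss trivial solutions that send most samples of a batch to zero and the rest to matching values in both views. Gated noise is related, but it is fixed before the batch is drawn and its values are independent across views. Bény (2019) reports that, with small batches, training and test losses can look normal while the features fail on larger batches. This is consistent with our mechanism. McGibbon and Pande (2015) use cross-validation against violations of the variational bound caused by overfitting. The inflation in Theorem 3.2 persists on held-out batches, because CCA is refitted within each batch.

**Techniques:** deleting the diagonal of a hat matrix is familiar from jackknife instrumental variables (Angrist et al., 1999; Hausman et al., 2012). The vector $u_n^f$ contains the prediction weights of the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Forster and Warmuth (2002) use leverage and exchangeability for distribution-free regression. Lemma B.1 parallels the Beta law of Campi and Garatti (2008). The exponent $(1-\rho)/(1+\rho)$ also governs the extraction of common randomness (Bogdanov and Mossel, 2011). Lemma D.1 completes the square as the Eckart–Young loss does.

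## 5 Conclusion

Mini-batch CCA rewards encoders both for being correlated and for placing leverage on the same samples. Rare shared events determine the size of the second reward, and it can dominate at every large batch size. Subtracting it restores the variational principle.

Our results concern objectives and their near-maximisers. We have run no experiments, and we do not show that gradient methods reach the degenerate solutions. For $J_1$, we locate the inflation only between the orders $K\phi$ and $K\sqrt\phi$. Failure at all large batch sizes on a single distribution is proved only for $J_2$.

## A The variational principle for batches

We first prove three supporting lemmas and then deduce Theorem 3.1.

### A.1 Notation

For a batch of size $n$, put
$$O_n=\mathbb E\sum_{m\ne m'}H^f_{mm'}H^g_{mm'},\qquad\Delta_n=\mathbb E\sum_mh^f_mh^g_m,\qquad W_n=O_n+\Delta_n=\mathbb E\|H^fH^g\|_F^2 .$$
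Thus $W_M=1+J_2$ and $O_M=1+J_2-\Delta$.

Append two points $x,x'$ to a reference batch of size $n$, and let $\kappa^f_n(x,x')$ be the hat matrix entry linking them. Let $(X,Y)$ and $(X',Y')$ be fresh independent pairs. By exchangeability,
$$O_{n+1}=(n+1)\,\mathbb E\langle u^f_n(X),u^g_n(Y)\rangle,\qquad O_{n+2}=(n+1)(n+2)\,\mathbb E\big[\kappa^f_n(X,X')\kappa^g_n(Y,Y')\big].\tag{1}$$

We use two standard facts about positive semi-definite (PSD) kernels. Their sums, products and pointwise limits are PSD. A bounded measurable PSD kernel defines a positive integral operator.

### A.2 Supporting lemmas

**Lemma A.1 (Kernel domination).** *For every reference batch, $\kappa^f_n(x,x')-\langle u^f_n(x),u^f_n(x')\rangle$ is a PSD kernel.*

*Proof.* Replace each hat matrix by its ridge version $\mathbf Z(\mathbf Z^\top\mathbf Z+\tau\,\mathrm{Id})^{-1}\mathbf Z^\top$, which converges to it as $\tau\downarrow0$. It suffices to treat $\tau>0$.

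For the reference batch let $G_\tau=\mathbf Z^\top\mathbf Z+\tau\,\mathrm{Id}$. Put
$$a(x,x')=z(x)^\top G_\tau^{-1}z(x'),\qquad b(x)=1+a(x,x).$$
The Woodbury formula gives
$$u(x)=\frac{\mathbf ZG_\tau^{-1}z(x)}{b(x)},\qquad\kappa(x,x')=\frac{a(x,x')}{b(x)b(x')-a(x,x')^2}.$$
Since $a(x,x')^2<b(x)b(x')$, we may expand $\kappa$ as a geometric series. Using $\mathbf Z^\top\mathbf Z=G_\tau-\tau\,\mathrm{Id}$,
$$\kappa(x,x')-\langle u(x),u(x')\rangle=\tau\,\frac{z(x)^\top G_\tau^{-2}z(x')}{b(x)b(x')}+\sum_{j\ge1}\frac{a(x,x')^{2j+1}}{(b(x)b(x'))^{j+1}} .$$
Every term is a PSD kernel. ∎

Write $k^f(x,x')=\langle u_n^f(x),u_n^f(x')\rangle$. Then $\kappa^f\kappa^g-k^fk^g=(\kappa^f-k^f)\kappa^g+k^f(\kappa^g-k^g)$ is a PSD kernel on pairs $(x,y)$. Together with (1), this gives
$$0\le\mathbb E\big[\langle u^f_n(X),u^f_n(X')\rangle\langle u^g_n(Y),u^g_n(Y')\rangle\big]\le\frac{O_{n+2}}{(n+1)(n+2)} .\tag{2}$$

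**Lemma A.2 (Averaged projection).** *Let $\gamma^f_M$ be the operator on $L^2(X)$ with kernel $M\,\mathbb E\langle u^f_{M-1}(x),u^f_{M-1}(x')\rangle$. Then $0\preceq\gamma^f_M\preceq\mathrm{Id}$, and*
$$t^f:=\operatorname{tr}\gamma^f_M=\mathbb E\sum_{m\ne m'}(H^f_{mm'})^2\le d-\Delta(f,f).$$

*Proof.* Positivity is clear. Take $\psi\in L^2(X)$. Let $H$ be the hat matrix of $M+1$ independent points and let $\psi_m=\psi(X_m)$. By Lemma A.1 and exchangeability,
$$\langle\psi,\gamma^f_M\psi\rangle\le M\,\mathbb E\big[\psi(X)\kappa^f_{M-1}(X,X')\psi(X')\big]=\frac1{M+1}\mathbb E\sum_{m\ne m'}\psi_mH_{mm'}\psi_{m'} .$$
The missing diagonal terms are non-negative and $H\preceq\mathrm{Id}$, so the right side is at most $\|\psi\|^2$.

By Parseval's identity the trace is $M\,\mathbb E\|u^f_{M-1}(X)\|^2$, which equals the stated sum by (1). Finally, $\|H^f\|_F^2\le d$. ∎

**Lemma A.3 (Ky Fan).** *Let $S$ be a bounded positive operator with max–min values $s_0\ge s_1\ge\dots$. Let $0\preceq\gamma\preceq\mathrm{Id}$ with $\operatorname{tr}\gamma\le d$. For every $\theta\ge0$,*
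$$\operatorname{tr}(\gamma S)\le\theta\operatorname{tr}\gamma+\sum_{k\ge0}(s_k-\theta)_+ .$$
*In particular, $\operatorname{tr}(\gamma S)\le\sum_{k=0}^Ks_k$.*

*Proof.* Use $S\preceq\theta\,\mathrm{Id}+(S-\theta)_+$. For the second claim take $\theta=s_K$. ∎

### A.3 Proof of Theorem 3.1

**Part (a).** Condition on samples $3,\dots,M$. Let $\mathcal K_f,\mathcal K_g$ be the self-adjoint Hilbert–Schmidt operators with kernels $\kappa^f_{M-2},\kappa^g_{M-2}$. Samples 1 and 2 are independent, so the conditional mean of $H^f_{12}H^g_{12}$ is
$$\operatorname{tr}(\mathcal K_fT\mathcal K_gT^*)=\langle\mathcal K_fT,T\mathcal K_g\rangle_{HS}\le\tfrac12\operatorname{tr}(\mathcal K_f^2TT^*)+\tfrac12\operatorname{tr}(\mathcal K_g^2T^*T).$$
Now $\kappa^f_{M-2}(x,X_2)$ is one of the $M-1$ exchangeable coordinates of $u^f_{M-1}(x)$, for the reference batch $X_2,\dots,X_M$. Hence $M(M-1)\,\mathbb E\mathcal K_f^2=\gamma^f_M$, and
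$$O_M\le\tfrac12\operatorname{tr}(\gamma^f_MTT^*)+\tfrac12\operatorname{tr}(\gamma^g_MT^*T).\tag{3}$$
By Lemmas A.2 and A.3, each trace is at most $1+S_2$. This proves (a).

**Part (b).** We first compare consecutive batch sizes. Let $H$ be a hat matrix on $n$ points. Let $\bar H$ be its principal submatrix on the first $n-1$ points, and let $H'$ be the hat matrix of those points alone.

We have $0\preceq\bar H\preceq\mathrm{Id}$, and the range of $\bar H$ lies in that of $H'$. So $\bar H\preceq H'$. In particular, adding a sample cannot increase a leverage. Also $\operatorname{tr}(H'-\bar H)\le H_{nn}$, because $\operatorname{rank}H'\le\operatorname{rank}H$. It follows that
$$\langle H'^f,H'^g\rangle-\langle\bar H^f,\bar H^g\rangle=\langle H'^f-\bar H^f,H'^g\rangle+\langle\bar H^f,H'^g-\bar H^g\rangle$$
lies in $[0,\,H^f_{nn}+H^g_{nn}]$. Taking expectations,
$$0\le W_{n-1}-\frac{n-2}nO_n-\frac{n-1}n\Delta_n\le\mathbb E\big[H^f_{nn}+H^g_{nn}\big].\tag{4}$$

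Put $c=M/(M+1)$. Monotonicity of leverages gives $c\,\Delta_{M+1}\le\Delta_M$. For $n=M+1$ it also gives
$$\mathbb EH^f_{nn}\le\mathbb Eh^f_1\le M\,\mathbb E[h_1^fh_1^g]=\Delta_M,$$
where $h^f_1$ and $h^g_1\ge1/M$ refer to the batch of size $M$. The same holds for $g$.

We now bound the three terms of the expanded square.

- By (2), and then (4) with $n=M+2$,
$$\mathbb E\|C\|_F^2\le\frac{M^2\,O_{M+2}}{(M+1)(M+2)}\le c\,W_{M+1}.$$
- Since $u^f_M$ and $u^g_M$ lie in the ranges of $H^f$ and $H^g$, equation (1) gives $\mathbb E\langle C,H^fH^g\rangle=\mathbb E\operatorname{tr}C=c\,O_{M+1}$.
- By (4) with $n=M+1$, and since $O_{M+1}\ge0$ by (2), we have $W_M\le c\,W_{M+1}+2\Delta_M$.

Together these give $\mathbb E\|H^fH^g-C\|_F^2\le2c\,\Delta_{M+1}+2\Delta_M\le4\Delta_M$.

**Part (c).** Write $\|\cdot\|_*$ for the nuclear norm. The matrix $H^fH^g-C$ has rank at most $d$, so (b) gives
$$1+J_1=\mathbb E\|H^fH^g\|_*\le\mathbb E\|C\|_*+2\sqrt{d\Delta}.$$
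Define $F_f:\mathbb R^M\to L^2(X)$ by $F_fv=\langle v,\tilde f\rangle$, and define $F_g$ likewise. Then $C=F_f^*TF_g$. The polar decomposition gives $T=|T^*|^{1/2}U|T|^{1/2}$ with $\|U\|\le1$. Hence
$$\|C\|_*\le\tfrac12\operatorname{tr}(F_fF_f^*|T^*|)+\tfrac12\operatorname{tr}(F_gF_g^*|T|).$$
Since $\mathbb EF_fF_f^*=c\,\gamma^f_{M+1}$, Lemmas A.2 and A.3 give $\mathbb E\|C\|_*\le1+S_1$. ∎

## B Shared leverage and small sets

### B.1 Upper bounds in Theorem 3.2

**Lemma B.1 (Mean leverage of a new point).** *For any encoder, $\alpha=\mathbb E[h^f_M\mid X_1,\dots,X_{M-1}]$ satisfies*
$$\|\max(\alpha,p)\|_{L^2}\le p\,(1+d^{-1/2}).$$

*Proof.* First suppose that any $d$ of the vectors $z(X_m)$ are almost surely linearly independent. Then $\mathbb E\alpha=p$.

Let $H$ be the hat matrix of $M+1$ points. Its leverages satisfy $h_i<1$, and deleting point $j$ changes $h_i$ to $h_i+H_{ij}^2/(1-h_j)$. By exchangeability,
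$$M(M+1)\,\mathbb E\alpha^2=\mathbb E\sum_{i\ne j}\Big(h_i+\frac{H_{ij}^2}{1-h_j}\Big)\Big(h_j+\frac{H_{ij}^2}{1-h_i}\Big).$$
Put $\ell=\sum_ih_i^2$, and recall that $\sum_{j\ne i}H_{ij}^2=h_i(1-h_i)$. On expanding the product:

- the terms $h_ih_j$ sum to $d^2-\ell$;
- the cross terms sum to $2\ell$;
- the remaining terms sum to at most $d-\ell$, because $\mathrm{Id}-H\succeq0$ implies $H_{ij}^2\le(1-h_i)(1-h_j)$.

So $\mathbb E\alpha^2\le d(d+1)/M^2$ and $\operatorname{Var}\alpha\le p^2/d$. The claim follows from $\max(\alpha,p)\le p+|\alpha-p|$.

For a general encoder, apply this to $f+\sigma\xi$, where $\xi$ is auxiliary Gaussian noise. A leverage is the supremum of its ridge versions, so it is lower semicontinuous in $\mathbf Z$. Let $\sigma\downarrow0$ and apply Fatou's lemma, first conditionally and then unconditionally. ∎

Condition on the first $M-1$ pairs. Then $h^f_M=a(X_M)$ and $h^g_M=b(Y_M)$, for functions with values in $[0,1]$ and means $\alpha,\beta$. Multiplying them by $p/\max(\alpha,p)$ and $p/\max(\beta,p)$ makes them admissible in the definition of $\phi(p)$. Lemma B.1 and Cauchy–Schwarz give
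$$\Delta\le\frac{M\phi(p)}p\,\mathbb E[\max(\alpha,p)\max(\beta,p)]\le(\sqrt d+1)^2\phi(p).$$
Applying Theorem 3.1 to the data $(f(X),g(Y))$ yields the upper bounds on $E_2$ and $E_1$.

### B.2 Lower bounds in Theorem 3.2

**Lemma B.2 (Gated noise).** *Let $A,B$ be events of probability $p$, determined by $X$ and $Y$ respectively, with $\phi'=\mathbb P(B\mid A)\ge p$. Let $f=1_A\xi$ and $g=1_B\xi'$, where $\xi,\xi'\sim N(0,\mathrm{Id}_K)$ are independent of each other and of $(1_A,1_B)$. Then $\operatorname{CCA}_K(f,g)=0$, $S_j(f(X),g(Y))\le\phi'$ for $j=1,2$, and*
$$J_1\ge J_2\ge(d-\sqrt d-8)\,\phi' .$$

*Proof.* The cross-covariance vanishes. The outputs depend on each other only through the gates. So their only non-trivial nonlinear canonical correlation is $\operatorname{Corr}(1_A,1_B)=(\phi'-p)/(1-p)\le\phi'$.

Let $\Pi_f$ project onto the span of the $K$ encoded columns of the batch, without the intercept. Let $N_A$ count the samples in $A$. Given all the gates, $\Pi_f$ and $\Pi_g$ are independent. By rotation invariance, the conditional mean of $\Pi_f$ is $\min(1,K/N_A)$ times the coordinate projection onto the samples in $A$. Thus
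$$\mathbb E\langle\Pi_f,\Pi_g\rangle=d\phi'\;\mathbb E\big[\min(1,K/N_A)\min(1,K/N_B)\,\big|\,\text{sample 1 lies in }A\cap B\big].$$
Under this conditioning, $N_A-1$ is binomial with mean and variance at most $d$. Hence
$$\mathbb E\big[1-\min(1,K/N_A)\big]\le\frac{\mathbb E(N_A-K)_+}d\le\frac{2+\sqrt d/2}d .$$
The same holds for $B$, so $\mathbb E\langle\Pi_f,\Pi_g\rangle\ge(d-\sqrt d-4)\phi'$.

To restore the intercept, put $w_f=(\mathrm{Id}-\Pi_f)\mathbf 1/\sqrt M$. Then $H^f\succeq\Pi_f+w_fw_f^\top$, and so
$$\langle H^f,H^g\rangle\ge\langle\Pi_f,\Pi_g\rangle+\langle w_f,w_g\rangle^2 .$$
The same conditional means give $\mathbb E\langle w_f,w_g\rangle\ge1-2p$. Since $x^2\ge2x-1$, we get $\mathbb E\langle w_f,w_g\rangle^2\ge1-4p\ge1-4\phi'$. The result follows from $J_2=W_M-1$. ∎

Suppose the views have private noise, and take $a,b$ nearly attaining $\phi(p)$. We may average out the noise and increase both functions until their means equal $p$. From each private noise variable, extract a uniform variable and an independent Gaussian vector. Comparing the uniform variables with $a$ and $b$ gives gates with $\phi'$ arbitrarily close to $\phi(p)$. If $\phi(p)=p$, use constant $a,b$. Lemma B.2 now completes the proof of Theorem 3.2. ∎

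### B.3 Proof of Corollary 3.3

We use two-function hypercontractivity (O'Donnell, 2014, Chapters 9–11). If $X,Y$ consist of independent pairs of uniform bits, or of jointly Gaussian variables, with correlations in $[0,r]$, then
$$\mathbb E[a(X)b(Y)]\le\|a\|_{1+r}\|b\|_{1+r}.\tag{5}$$
In canonical coordinates this gives $\phi(p)\le p^{(1-\rho)/(1+\rho)}$.

Conversely, threshold the leading canonical pair at level $t\to\infty$. Each event has probability $\exp(-(1+o(1))t^2/2)$, and their intersection has probability $\exp(-(1+o(1))t^2/(1+\rho))$. So $\phi(p)=p^{(1-\rho)/(1+\rho)+o(1)}$ as $p\to0$. Substituting into Theorem 3.2 gives the result. ∎

## C Failure of the uncorrected objectives

In both examples we show that near-maximisers have small $t^f$, the trace defined in Lemma A.2. The next lemma turns this into a bound on linear probes.

**Lemma C.1.** *For any encoder and targets $\psi=(\psi_1,\dots,\psi_K)$,*
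$$R^2(f)\le\sqrt{t^f/K}+\frac1K\sqrt{p\,\mathbb E\|\psi(X)\|^4}.$$

*Proof.* The expected in-sample least squares error is at most the population error of any fixed $\beta$. Therefore
$$K\,R^2(f)\le\frac1M\,\mathbb E\sum_{m,m'}H^f_{mm'}\langle\psi(X_m),\psi(X_{m'})\rangle .$$
Since $\mathbb E\langle\psi(X),\psi(X')\rangle^2=K$, Cauchy–Schwarz bounds the off-diagonal part by $\sqrt{Kt^f}$. The diagonal part equals $\mathbb E[h^f_1\|\psi(X_1)\|^2]$. Apply Cauchy–Schwarz again, with $\mathbb E(h^f_1)^2\le\mathbb Eh^f_1\le p$. ∎

### C.1 Proof of Theorem 3.4

The operator $T$ is a tensor product, with non-zero singular values $r^j$ and $qr^j$. Only $\rho_0$ exceeds $r$. Put $\bar t=(t^f+t^g)/2$. By (3) and Lemma A.3 with $\theta=r^2$,
$$O_M\le1+r^2\bar t .$$

To bound $\Delta$, define $a,b,\alpha,\beta$ as in Appendix B.1. The law of the last pair is a mixture of two laws with the same marginals.

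- In the component with a shared tag, $\mathbb E[ab]\le(\mathbb Ea^2+\mathbb Eb^2)/2$.
- In the other component only the bits are dependent. Averaging out the other coordinates and applying (5) gives $\mathbb E[ab]\le(\alpha\beta)^{1/(1+r)}$.

Lemma B.1 gives $\mathbb E[\alpha\beta]\le4p^2$. By Jensen's inequality and Lemma A.2,
$$\Delta\le\frac q2\big(\Delta(f,f)+\Delta(g,g)\big)+M(4p^2)^{1/(1+r)}\le q(d-\bar t)+4d\,p^{(1-r)/(1+r)} .$$
So all encoders satisfy
$$J_2\le qd-(q-r^2)\,\bar t+4d\,p^{(1-r)/(1+r)} .$$

Now gate each view on its tag being at most $p$. Then $\phi'=q+(1-q)p$, and Lemma B.2 gives $J_2\ge qd-\sqrt d-8$. This pair is independent of the bits and is an $e$-maximiser.

Comparing the two bounds, every $\varepsilon$-maximiser has $(q-r^2)\bar t\le e+\varepsilon$. Apply Lemma C.1 with $t^f\le2\bar t$ and $\|\psi\|^2=K$. ∎

### C.2 Proof of Theorem 3.5

Put $\delta=1/(\eta K)\le\eta^2$. All implied constants below are absolute.

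**Population problem.** Products of Hermite polynomials diagonalise $T$, with non-zero singular values $(1-\delta)^j2^{-i}$. The non-constant singular functions with value at least $1/2$ are the $K$ targets, together with at most $\eta K$ polynomials in the first coordinate. Hence $S_1\le(1/2+\eta)K$.

By the equality case of Ky Fan's inequality, a centred population maximiser spans a $K$-dimensional subspace of the span of these functions. That subspace meets the span of the targets in dimension at least $(1-\eta)K$. So $R^2\ge1-\eta$.

**Gated noise.** Gate each view on its first coordinate exceeding the level $t\ge0$ with tail probability $p$. Then $t^2\le2\log(1/p)\le2\eta^3K$.

The probability that both coordinates exceed $t$ has derivative $\exp(-t^2/(1+\rho))/(2\pi\sqrt{1-\rho^2})$ with respect to their correlation $\rho$. Integrate from $1-\delta$ to $1$, and use the Mills bound $\exp(-t^2/2)\le\sqrt{2\pi}\,(1+t)p$. This gives
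$$1-\phi'\le\frac{(1+t)\arccos(1-\delta)}{\sqrt{2\pi}}=O\big((1+t)\sqrt\delta\big)=O(\eta).$$
Lemma B.2 now gives $J_1\ge J_2\ge(1-O(\eta))K$.

**Near-maximisers.** Since $J_2\ge2J_1-K$, an $\eta K$-maximiser of either objective has $W_M\ge d-O(\eta K)$. Keeping only the off-diagonal entries of $H^f-H^g$,
$$t^f+t^g-2O_M\le\mathbb E\|H^f-H^g\|_F^2\le2d-2W_M=O(\eta K).$$
By (3) and Lemma A.3 with $\theta=1/4$,
$$2O_M\le\tfrac14(t^f+t^g)+2(1+\eta K).$$
So $t^f=O(\eta K)$. Lemma C.1, with $p\le\eta$ and $\mathbb E\|\psi\|^4\le3K^2$, gives $R^2(f)=O(\sqrt\eta)$. ∎

**Remark C.2.** No batch size depending only on $K$ suffices for $J_1$. Given $M\ge d/\eta$, take $K$ pairs of bits with correlation $1/2$, together with private noise. With probability $p$, set all the bits of both views to zero. Then $\phi(p)=1$, and only $\rho_0$ and $\rho_1$ exceed $1/2$. The argument above applies with the rescaled bits as targets.

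## D Guarantees for the corrected objectives

**Lemma D.1 (Encoders with four moments).** *If $\mu(f),\mu(g)\le\mu$, then*
$$\Delta(f,g)\le4\mu/M,\qquad J_2(f,g)\ge\|\operatorname{CCA}_K(f,g)\|_2^2-\mu/M .$$

*Proof.* Let $V_f$ have rows $\zeta^f(X_m)^\top/\sqrt M$. Its column space is almost surely the range of $H^f$. Comparing eigenvalues,
$$\mathbb E\|H^f-V_fV_f^\top\|_F^2\le\mathbb E\|V_f^\top V_f-\mathrm{Id}\|_F^2\le\mu/M.\tag{6}$$
The diagonal of $V_fV_f^\top$ also has expected squared norm at most $\mu/M$. So $\Delta(f,f)\le4\mu/M$, and the first claim follows by Cauchy–Schwarz.

Let $\Sigma=\mathbb E[\zeta^f(X)\zeta^g(Y)^\top]$. Then $\|\Sigma\|_{op}\le1$ and $\|\Sigma\|_F^2=1+\|\operatorname{CCA}_K\|_2^2$. Put $L=V_f\Sigma V_g^\top$. Expanding $\|H^fH^g-L\|_F^2\ge0$ gives
$$\|H^fH^g\|_F^2\ge2\operatorname{tr}L-\|L\|_F^2 .$$
We have $\mathbb E\operatorname{tr}L=\|\Sigma\|_F^2$. Separating the off-diagonal and diagonal entries gives $\mathbb E\|L\|_F^2\le\|\Sigma\|_F^2+\mu/M$. ∎

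### D.1 Proof of Theorem 3.6

Put $\varepsilon'=\varepsilon+5\mu/M$ and $\gamma=\gamma^f_M$. Lemma D.1 gives $O_M\ge1+S_2-\varepsilon'$. The second trace in (3) is at most $1+S_2$, so
$$\operatorname{tr}(\gamma TT^*)\ge1+S_2-2\varepsilon' .$$

Let $\Pi$ project onto the span of $1,f^*_1,\dots,f^*_K$, and put $D=d-\operatorname{tr}(\Pi\gamma)$. The diagonal entries of $\gamma$ on these $d$ functions are at most one, and their deficits sum to $D$. The trace of $\gamma$ on the orthogonal complement is at most $D$. Hence
$$\operatorname{tr}(\gamma TT^*)\le1+S_2-(\rho_K^2-\rho_{K+1}^2)D,$$
and so $D\le2\varepsilon'/(\rho_K^2-\rho_{K+1}^2)$.

Define $F:\mathbb R^{M-1}\to L^2(X)$ by $Fv=\sqrt M\langle v,u^f_{M-1}\rangle$. Then $\mathbb EFF^*=\gamma$. Applying (2) with $Y=X$ and $g=f$ gives $\mathbb E\|FF^*\|_{HS}^2\le d$. Therefore
$$\mathbb E\sum_{k=1}^K\|f^*_k-FF^*f^*_k\|^2\le\mathbb E\|\Pi-FF^*\|_{HS}^2\le2D .$$
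Each $FF^*f^*_k$ is a linear function of $\tilde f_{M-1}$, so $K\,(1-\mathbb ER^2(\tilde f_{M-1}))\le2D$. ∎

### D.2 Proof of Theorem 3.7

For a positive operator $S$ of finite rank, let $\lambda(S)$ be its decreasing sequence of eigenvalues, padded with zeros. We use the Hoffman–Wielandt inequality, $\|\lambda(S)-\lambda(S')\|_2\le\|S-S'\|_{HS}$. We also use that $\sum_iF_iF_i^*$ has the same non-zero eigenvalues as the block matrix $(F_i^*F_j)_{ij}$.

**The learnt encoders.** Put $\Lambda=\sum_i\Delta(f^{(i)},f^{(i)})$. Define $F_iv=\langle v,\tilde f^{(i)}\rangle$ and
$$e_{ij}=\|F_i^*F_j-H^{(i)}H^{(j)}\|_F .$$
Theorem 3.1(b) applies to every pair of views, including $i=j$. It gives
$$\mathbb E\sum_{i,j}e_{ij}^2\le4I\Lambda,\qquad\mathbb E\Big(\sum_ie_{ii}\Big)^2\le4I\Lambda .$$

The sequences $\lambda(\sum_iH^{(i)})$ and $\lambda(\sum_iF_iF_i^*)$ differ in $\ell_2$ by at most $(\sum_{i,j}e_{ij}^2)^{1/2}$. Let $\tilde P_i$ be the projection $P_i$ for the encoder $\tilde f^{(i)}$. Then
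$$F_iF_i^*\preceq\tilde P_i+(F_iF_i^*-\mathrm{Id})_+ ,$$
and the last term has Hilbert–Schmidt norm at most $e_{ii}$. So $\lambda(\sum_iF_iF_i^*)$ is entrywise at most a sequence that lies within $\sum_ie_{ii}$ of $\lambda(\sum_i\tilde P_i)$. Since $\Phi$ is monotone and 1-Lipschitz,
$$\mathbb E\,\Phi\big(\widehat{\operatorname{MCCA}}_K(f)\big)\le\mathbb E\,\Phi\big(\operatorname{MCCA}_K(\tilde f)\big)+4\sqrt{I\Lambda}.$$
Now $4\sqrt{I\Lambda}\le\sqrt M\Lambda/d+4Id/\sqrt M$. The score of $f$ is therefore at most
$$\mathbb E\,\Phi\big(\operatorname{MCCA}_K(\tilde f)\big)+4Id/\sqrt M .$$

**The comparator.** Put $\mu=\nu d^2$, and define $V_i$ for $f^{*(i)}$ as in Lemma D.1. By (6), the root mean square distance between $\sum_iH^{(i)}$ and $\sum_iV_iV_i^\top$ is at most $I\sqrt{\mu/M}$. The block matrix $(V_i^\top V_j)_{ij}$ is within the same distance of its mean. That mean has the same non-zero eigenvalues as $\sum_iP_i$.

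By Lemma D.1, the expected penalty is at most $4\nu Id/\sqrt M$. The score of $f^*$ is therefore at least
$$\Phi\big(\operatorname{MCCA}_K(f^*)\big)-(2\sqrt\nu+4\nu)\,Id/\sqrt M .$$
Comparing the two scores and using $\nu\ge1$ completes the proof. ∎
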